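# STEADY-STATE ANALYTICITY FOR DISCRETE-EVENT SYSTEMS WITH HEAVY-TAILED UNIT-SPEED CLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-state generalized semi-Markov process whose clocks run at unit speed and have densities and finite means. We prove that its law is an analytic function of the input distributions, with bounds that are uniform in time and in the initial state. Perturbations are absolutely continuous and are measured in total variation weighted by the first moment. Neither irreducibility nor any higher moment is assumed. The steady state therefore has a convergent Taylor series, and each term is a limit of finite-horizon likelihood ratio expectations. The theorem extends to countable state spaces, and to additional light-tailed clocks with variable speeds, under a geometric drift condition that holds uniformly in the heavy-tailed clocks. Examples show that the drift condition, the unit speeds and the absolute continuity cannot simply be dropped.

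**Keywords:** generalized semi-Markov process, likelihood ratio, gradient estimation, heavy tails, analytic perturbation.

## 1. Introduction

A discrete-event simulation is a stochastic recursion whose state consists of a physical state and a vector of clocks. When a clock runs out, an innovation is drawn, and it selects the next physical state and the readings of the new clocks. The resulting process $X=(X_t:t\ge0)$ is a generalized semi-Markov process (GSMP); see Glynn (1989). We study how the steady state of $X$ responds to changes in the distributions of the innovations.

For a finite physical state space, the qualitative theory needs only first moments. Whitt (1980) proved that a stationary distribution exists when the clock distributions are continuous with finite means, and established its continuity when it is unique. Glynn and Haas (2006) obtained the strong law under finite means and suitable irreducibility conditions. With infinite means, even recurrence can fail (Glynn and Haas 2012).

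Glynn and L'Ecuyer (1995), motivated by these systems, used likelihood ratios (LR's) to pass from continuity to differentiability. They required an exponential moment for a return time, which in general rules out Pareto and lognormal clocks. This leaves a basic question: how smooth is the steady state under the first-moment assumption that guarantees its existence?

There is reason to expect a negative answer. While one clock runs for a long time $v$, the others produce about $v$ innovations. The cost over this period is of order $v$ and the $j$-th derivative of the LR is of order $v^{j/2}$. Differentiating a regenerative formula thus appears to require additional moments for each derivative.

We show that no additional moment is needed for any derivative. For every finite-state GSMP with unit speeds, densities and finite means, and for absolutely continuous perturbations that are small in first-moment-weighted total variation:

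i) the law of $X_t$ is analytic in the perturbation, with a radius and bounds that do not depend on $t$ or on $X_0$;

ii) the limiting law is analytic in total variation, and each of its derivatives is the limit of the corresponding finite-horizon LR derivative.

In particular, the effect of such an input error is at most proportional to its size, uniformly over all time. Theorem 1 also allows infinite buffers, unbounded costs, and variable speeds for light-tailed clocks. In that generality it assumes a geometric drift condition, whose Lyapunov function ignores the heavy-tailed clocks.

For general Markov chains, Taylor series and time-uniform Lipschitz bounds are known under geometric or uniform ergodicity; see Kartashov (1996), Heidergott and Hordijk (2003) and Mitrophanov (2005). Under geometric drift, Glynn and Olvera-Cravioto (2019) identify the gradient as a limit of finite-horizon gradients, and Wang and Rhee (2026) construct unbiased estimators. Rhee and Glynn (2017) obtain a first derivative without geometric ergodicity. Their Lyapunov conditions make the mean hitting time of a small set integrable in steady state, which amounts to a second moment for the return time. These results need no clock structure, so ours does not contain them. They do not, however, reach cycles of infinite variance.

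The closest precedent for our method is the use of Banach algebras to differentiate renewal and single-server functionals (Grübel 1989, Grübel and Pitts 1992). Part of Section 4 plays the role of Wiener's lemma in operator renewal theory (Sarig 2002). With several concurrent clocks, though, the analyticity of a single cycle is itself the difficulty. We resolve it by induction on the set of clocks that are *frozen* at $+\infty$. While a long clock runs, the rest of the system behaves as a smaller system. A time-uniform bound for that smaller system makes the cost of the long clock linear in its length, even for complex perturbations.

Section 2 defines the model and its finite-horizon LR's. Section 3 develops the ergodic theory of the unperturbed system with frozen clocks. Section 4 contains the induction, the main theorem and the gradient formula. Section 5 gives applications and counterexamples.

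## 2. LR's for Finite-Horizon Discrete-Event Systems

Let $S$ be a countable set of physical states and $E=\{1,\dots,d\}$ a set of events. Each $s\in S$ has a set $E(s)\subseteq E$ of active events. A state is a pair $x=(s,c)$, with a clock reading $c_e>0$ for each $e\in E(s)$, and $\Omega$ is the set of states. Between transitions, $c_e$ decreases at a speed $r(s,e)\in[r_0,r_1]$, where $0<r_0\le r_1<\infty$. We fix a set $H\subseteq E$ of *heavy* events and require that $r(s,e)=1$ for $e\in H$. The other events are *light*.

There are finitely many input distributions $K_1,\dots,K_p$. An innovation is a pair $z=(\xi,v)$. The label $\xi$ lies in a finite set and specifies a set $N(\xi)\subseteq E$, and $v\in(0,\infty)^{N(\xi)}$. We write $|z|$ for the largest coordinate of $v$, with $\max\emptyset=0$ throughout. We let the $K_i$ use disjoint sets of labels, and put $K=K_1+\dots+K_p$.

When clock $e$ reaches zero in state $s$, it *fires*, and an innovation is drawn from $K_{i(s,e)}$, independently of the past. The triple $(s,e,\xi)$ determines the next physical state $s'$, where
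$$N(\xi)\subseteq E(s')\subseteq N(\xi)\cup(E(s)\setminus\{e\}).$$
The events in $N(\xi)$ receive new clocks with readings $v$. The other events of $E(s')$ keep their clocks, and all remaining old clocks are cancelled. A clock *ends* when it fires or is cancelled. If several clocks read zero, the one with the lowest index fires first. Let $Z_1,Z_2,\dots$ be the successive innovations, $N_t$ the number drawn in $(0,t]$, and $X_t$ the right-continuous state process.

We assume the following throughout Sections 2–4.

**(A1)** For each label, $K$ has a Lebesgue density in $v$.

**(A2)** There is a measurable function $w\ge1$ with $\int w(z)(1+|z|)\,K(dz)<\infty$.

**(A3)** There are a measurable function $W:\Omega\to[1,\infty)$ that does not depend on the readings of heavy clocks, and constants $b,t_0>0$ and $\gamma_0<1$, such that:

- (i) each set $\{W\le M\}$ involves finitely many physical states and bounded light readings;
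- (ii) $W(X_t)\le e^{bt}W(x)\prod_{i\le N_t}w(Z_i)$, $P_x$-a.s., for all $x$ and $t$;
- (iii) $E_x[W(X_{t_0})]\le\gamma_0W(x)+b$ for all $x$.

**Remark 1.** If $S$ is finite, each pair $(s,e)$ may have its own input distribution, which then encodes both the routing probabilities and the clock-setting laws. If all speeds are also one, take $H=E$ and $W\equiv w\equiv1$. Then A3 holds trivially, and the assumptions reduce to densities and finite means.

We also allow heavy clocks to read $+\infty$. Such a *frozen* clock never fires, but it may be cancelled. For $J\subseteq H$, let $\Omega_J$ be the set of states whose frozen clocks are exactly those of $J$. Thus $\Omega_\emptyset=\Omega$. Put $\bar\Omega=\bigcup_J\Omega_J$. Up to time $t$, a frozen clock acts like a clock with reading greater than $t$, so A3 extends to $\bar\Omega$. Define
$$V(x)=1+\max\{c_e:e\in H\cap E(s),\ c_e<\infty\},\qquad U=VW.$$
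For a complex measure $\mu$ with variation $|\mu|$, write $\|\mu\|_g=|\mu|(g)=\int g\,d|\mu|$. In particular, $\|\mu\|_1$ is the total variation norm. The letter $C$ denotes constants that may change from line to line.

Our perturbations form the Banach space $\mathbb B$ of complex functions $u$ such that
$$\|u\|\triangleq\int w(z)(1+|z|)\,|u(z)|\,K(dz)<\infty,\qquad\int u\,dK_i=0\quad(1\le i\le p).$$
For $u\in\mathbb B$, set
$$L_t(u)=\prod_{i\le N_t}(1+u(Z_i)),\qquad P_u^t(x,A)=E_x[L_t(u);\,X_t\in A].$$
If $1+u\ge0$, this is the transition function of the system with inputs $(1+u)K_i$. We write $P^t=P^t_0$ and $P=P^1$.

To control these quantities, let
$$\Lambda(u)=\prod_{i\le N_1}w(Z_i)(1+|u(Z_i)|),\qquad G=\max_{i\le N_1}|Z_i|,$$
and let $\rho_u$ be the image of $w(1+|u|)K$ under $z\mapsto|z|$. Then $\rho_u\ge\rho_0$ and $\int(1+v)\,(\rho_u-\rho_0)(dv)=\|u\|$.

**Lemma 1.** *After a change of the time unit, there exist $\epsilon_0>0$ and $C_0<\infty$ such that, for all $x\in\bar\Omega$, $\|u\|\le\epsilon_0$ and measurable $g\ge0$, we have $P_x[N_1\ge n]\le C_02^{-n}$ and*
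$$E_x[\Lambda(u)g(G)]\le C_0\Big(g(0)+\int g\,d\rho_u\Big).\tag{2.1}$$

*Proof:* Put $B=1+\int w\,dK$ and $\eta=(4B)^{-d}$. Call an innovation *short* if one of its coordinates is at most $r_1\delta$. Choose $\delta$ so that the short innovations have $wK$-measure at most $\eta/2$. Measure time and readings in units of $\delta$, which replaces $\|\cdot\|$ by an equivalent norm, and take $\epsilon_0=\eta/2$. Then $w(1+|u|)K$ has total mass at most $B$ and gives mass at most $\eta$ to the short innovations.

Each transition in $(0,1]$ is triggered either by an initial clock or by a clock set by a short innovation. So on $\{N_1\ge n\}$, at least $n/d-1$ of $Z_1,\dots,Z_n$ are short. This gives $P_x[N_1\ge n]\le2^n\eta^{n/d-1}\le2^{-n}/\eta$.

On $\{N_1=n\}$ with $n\ge1$, we have $g(G)\le\sum_{j\le n}g(|Z_j|)$. Fix $j$ and the set of the other indices that are short. Successive conditioning bounds the corresponding expectation by $B^n\eta^{n/d-2}\int g\,d\rho_u$. There are at most $n2^n$ choices, and $\sum_nn(2B)^n\eta^{n/d}<\infty$. The event $\{N_1=0\}$ contributes at most $g(0)$. □

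We keep this time unit and call the interval $(n-1,n]$ the $n$-th *step*. For $\|u\|\le\epsilon_0$ and $g\in\{W,U\}$,
$$E_x[|L_1(u)|\,g(X_1)]\le Cg(x),\qquad E_x[|L_1(u)-1|\,g(X_1)]\le C\|u\|g(x).\tag{2.2}$$
The first bound follows from (2.1), A3 (ii) and $V(X_1)\le V(x)(1+G)$. For the second, put $u'=\epsilon_0u/\|u\|$ and note that
$$|L_1(u)-1|\le\prod_{i\le N_1}(1+|u(Z_i)|)-1\le\frac{\|u\|}{\epsilon_0}\prod_{i\le N_1}(1+|u'(Z_i)|).$$

In the same way, $E_x[W(X_t)\prod_{i\le N_t}(1+|u(Z_i)|)]\le C^{t+1}W(x)$ for every $t$. By the Markov property, $(P_u^t)$ is a semigroup. Each $P^t_u(x,\cdot)$ has total mass one, because the partial products of $L_t(u)$ form a dominated martingale. Expanding the product gives the absolutely convergent series
$$P_u^t=\sum_{j\ge0}P_u^{t,j},\qquad P_u^{t,j}(x,A)=E_x\Big[\sum_{i_1<\dots<i_j\le N_t}u(Z_{i_1})\cdots u(Z_{i_j});\ X_t\in A\Big].\tag{2.3}$$
The $j$-th term is a continuous homogeneous polynomial of degree $j$, defined on all of $\mathbb B$.

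**Remark 2.** Glynn and L'Ecuyer (1995) condition the LR of the innovations on the path of the chain. Here we condition on the final state alone, since
$$\|P_u^t(x,\cdot)\|_W=E_x\big[W(X_t)\,\big|E_x[L_t(u)\mid X_t]\big|\big].$$
For complex $u$, $E_x|L_t(u)|$ typically grows exponentially in $t$. We shall prove that the conditioned quantity stays bounded.

## 3. Ergodic Classes for Systems with Frozen Clocks

In this section $u=0$ and the state space is $\bar\Omega$. Iterating A3 (iii) gives a constant $\gamma<1$ such that
$$P^tW\le C(\gamma^tW+1),\qquad t\ge0.\tag{3.1}$$

Let $\kappa(y)=C_0\int(v-y)^+\rho_0(dv)$, which decreases to zero as $y\to\infty$. A heavy clock set in step $m$ with value $v$ reads at most $v-(n-m)$ at time $n$. The initial finite heavy clocks have ended by time $V(x)$. Summing over $m$ and using (2.1), we find that for integers $n\ge V(x)$,
$$P^nV(x)\le1+\sum_{j<n}\kappa(j),\qquad P^n(x,\{V>M+2\})\le\kappa(M).\tag{3.2}$$

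Let $\mathcal C_M=\{V\le M,\ W\le M\}$. Let Leb be the sum, over all $s$ and $J$, of Lebesgue measure in the finite readings (a unit mass if there are none). It is finite on each $\mathcal C_M$. Fix a probability $\lambda$ equivalent to Leb.

**Lemma 2.** *For each $M$ there is an integer $n(M)$ such that*
$$\sup_{x\in\mathcal C_M}P^{n(M)}(x,A)\to0\qquad\text{as }\lambda(A)\to0.$$
*Consequently, if $g_k\to0$ pointwise and boundedly, then $P^{n(M)}g_k\to0$ uniformly on $\mathcal C_M$.*

*Proof:* Choose $t=n(M)\ge M$ so that all finite clocks of any $x\in\mathcal C_M$ end before time $t$. By (3.1) and (3.2), $P^t(x,\mathcal C_{M'}^c)$ is small for large $M'$, uniformly on $\mathcal C_M$. It therefore suffices to prove the first assertion with Leb in place of $\lambda$.

By Lemma 1 we may restrict to $N_t\le n$. There are then finitely many possibilities for the initial physical state, the frozen set, and the sequence of fired events and labels. Fix one. Split the clock values drawn into the vector $y$ belonging to clocks still running at time $t$, and the vector $y'$ of all others. The transition epochs are functions of $x$ and $y'$. Hence the finite readings at time $t$ form a vector $y-\beta(x,y')$, for some function $\beta$.

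The probability of following the fixed sequence and ending in $A$ is thus at most
$$\iint q(y,y')\,I(y-\beta(x,y')\in A)\,dy\,dy'.$$
Here $q$ is a product of input densities, which is integrable and does not depend on $x$. For $a\ge1$, the integral is at most
$$a^{1+nd}\,\mathrm{Leb}(A)+\iint\big(q-a\,I(\max y'\le a)\big)^+dy\,dy'.$$
The last term tends to zero as $a\to\infty$. This proves the first assertion, and the second follows from Egorov's theorem. □

We use the following theorem of Komorník and Lasota; see Lasota and Mackey (1994), Theorem 5.3.1. Let a Markov kernel $P$ preserve absolute continuity with respect to a probability $m$. Suppose there are $\delta>0$ and $\alpha<1$ such that every probability $\mu\ll m$ satisfies
$$\sup\{\mu P^n(A):m(A)\le\delta\}\le\alpha\quad\text{for all large }n.$$
Then there are finitely many mutually singular probabilities $\pi_1,\dots,\pi_k$ that are permuted by $P$. Moreover, for each probability $\mu\ll m$, some convex combination $\mu'$ of them satisfies $\|(\mu-\mu')P^n\|_1\to0$.

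**Proposition 1.** *There are finitely many disjoint sets $R_1,\dots,R_k$, called classes, and probabilities $\pi_i$ with $\pi_i(R_i)=1$, such that:*

- *(i) each $R_i$ lies in a single $\Omega_J$, and $P^t(x,R_i)=1$ for $x\in R_i$ and $t\ge0$;*
- *(ii) for every $x\in\bar\Omega$, $P^t(x,\cdot)$ converges in $\|\cdot\|_W$ to a convex combination of the $\pi_i$, which is $\pi_i$ if $x\in R_i$.*

*Proof:* Take $m=\sum_{n\ge0}2^{-n-1}\lambda P^n$. By (3.1) and (3.2), there is an $M$ such that $\limsup_n\mu P^n(\mathcal C_M^c)<1/4$ for every probability $\mu$. Lemma 2 then verifies the hypothesis of the cited theorem with $\alpha=1/2$. It also shows that, for each $x$, $P^n(x,\cdot)\ll m$ for all large $n$. So the conclusion of that theorem holds for every point mass, and every $P^{k!}$-invariant probability is absolutely continuous with respect to $m$.

The $P^{k!}$-invariant probabilities therefore form the simplex spanned by the $\pi_i$. Each $P^t$ maps this simplex affinely into itself, with inverse $P^{jk!-t}$ for large $j$. Hence $P^t$ permutes the vertices, and $P^t=(P^{t/k!})^{k!}$ fixes each of them. It follows that
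$$P^t(x,\cdot)\to\sum_ia_i(x)\pi_i$$
in total variation, for measurable weights $a_i$ with $P^ta_i=a_i$. By (3.1), $\pi_i(W)<\infty$ and
$$\|\nu P^{t+t'}\|_W\le C\gamma^{t'}\|\nu P^t\|_W+C\|\nu P^t\|_1\tag{3.3}$$
for any signed measure $\nu$. Taking $t'=t$ gives convergence in $\|\cdot\|_W$.

The frozen set can only shrink along a path, so it is constant under an invariant probability. The restriction of $\pi_i$ to each $\Omega_J$ is therefore invariant. Since $\pi_i$ is extreme, it is carried by a single $\Omega_{J_i}$. Put $R_i=\{x\in\Omega_{J_i}:a_i(x)=1\}$. Then $\pi_i(R_i)=1$, because $\pi_i(a_i)=1$. For $x\in R_i$, the identity $P^ta_i=a_i$ gives $a_i(X_t)=1$ a.s. Also $P^t(x,\Omega_{J_i})$ is nonincreasing in $t$ and tends to one, so it equals one. □

Let $T=\bar\Omega\setminus\bigcup_iR_i$. The next proposition supplies the two contractions that we shall perturb. The summability estimate in its proof is of a familiar type (Meyn and Tweedie 1993, Chapters 13–14). Part (ii) holds even though $\pi_i(U)$ may be infinite.

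**Proposition 2.** *(i) For each $M$, $P^n(WI_T)/W\to0$ uniformly on $\{V\le M\}$.*

*(ii) There are constants $\beta_n\to0$ such that every real measure $\nu$ of total mass zero that is carried by one class satisfies*
$$\|\nu P^n\|_U\le\beta_n\|\nu\|_U+C\,|\nu|(U\,I(V>n)).$$

*Proof:* The classes are absorbing, so (3.1) gives $P^j(WI_T)\le C(\gamma^jW+I_T)$. Hence
$$P^{n+j}(WI_T)\le C\gamma^jW+CP^nI_T.$$
By Proposition 1 and Lemma 2, $P^nI_T\to0$ uniformly on each $\mathcal C_{M'}$. Where $W>M'$ we have $P^nI_T/W\le1/M'$. This proves (i).

For (ii), fix a class $R$ and assume $\|\nu\|_U<\infty$. Put $\Phi=V+W$ and $\Psi=\Phi+B$, with $B$ to be chosen. We claim that for distinct $x,y\in R$ there is an integer $n\ge1$ with
$$\|(\delta_x-\delta_y)P^n\|_\Psi\le\|\delta_x-\delta_y\|_\Psi-n/4.\tag{3.4}$$

Let $a=\Phi(x)+\Phi(y)$. For $n=\lceil a\rceil$, (3.1) and (3.2) give $P^n\Phi(x)+P^n\Phi(y)\le a/2$ once $a$ exceeds some $a_0$. This gives (3.4) for $a>a_0$, whatever $B$ is. For $a\le a_0$, Proposition 1 and Lemma 2 provide a fixed $n$ with $\|(\delta_x-\delta_y)P^n\|_1\le1$. The left side of (3.4) is then at most $C+B$, while $\|\delta_x-\delta_y\|_\Psi\ge2B$. So (3.4) holds when $B$ is large.

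Every nonzero $\nu$ as in the statement is the mixture of the measures $\delta_x-\delta_y$ under $\nu^+(dx)\nu^-(dy)/\nu^+(R)$, and the $\Psi$-norms add up under this mixture. Induction on $N$ now gives $\sum_{j<N}\|\nu P^j\|_1\le8\|\nu\|_\Psi$. Indeed, for $\nu=\delta_x-\delta_y$ the first $n$ terms contribute at most $2n$, and (3.4) saves $2n$ in the bound for the remaining terms.

Next, sum (3.3) over integers $t$, with an integer $t'$ such that $C\gamma^{t'}\le1/2$. Using also $\|\nu P^n\|_W\le C\|\nu P^m\|_W$ for $m\le n$, we obtain
$$\sum_n\|\nu P^n\|_W\le C\|\nu\|_U,\qquad\|\nu P^n\|_W\le\frac{C\|\nu\|_U}{n+1}.\tag{3.5}$$

Finally, $V$ is at most one plus the sum of the finite heavy readings. For each heavy event, split the paths according to whether its clock at time $n$ is the initial one or was set in step $m$. By (2.1) and $P^jW\le CW$,
$$\|\nu P^n\|_U\le\|\nu P^n\|_W+C|\nu|(U\,I(V>n))+C\sum_{m=1}^n\|\nu P^{m-1}\|_W\,\kappa(n-m).$$
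Splitting the last sum at $m=n/2$ and using (3.5) bounds it by
$$C\|\nu\|_U\Big(\kappa(n/2)+\frac1n\sum_{j<n}\kappa(j)\Big).$$
The bracket tends to zero. □

## 4. A LR Representation for the Taylor Series of the Stationary Distribution

For $J\subseteq H$, let $Q_J$ be the restriction of $P_u^1$ to $\Omega_J$. It describes one step of the perturbed system, killed if a frozen clock is cancelled.

For $I\subseteq H$ and $v\ge1$, let $D_I(v)$ be the set of states $y$ such that all events of $I$ are active in $y$ and, with positive $P_y$-probability, one of their current clocks ends by time $v$. These sets increase with $v$. Below, $\mathbf 1_A$ denotes the indicator of $A$.

**Proposition 3.** *There exist $\epsilon>0$ and $C<\infty$ such that, for all $J\subseteq H$, $x\in\Omega_J$ and $\|u\|\le\epsilon$,*
$$\|\delta_xQ_J^n\|_W\le CW(x)\qquad(n\ge0),\tag{4.1}$$
$$\sum_{n\ge0}|\delta_xQ_J^n|(W\mathbf 1_{D_J(v)})\le Cv\,W(x)\qquad(v\ge1).\tag{4.2}$$

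Our goal is (4.1) for $J=\emptyset$. The bound (4.2) controls cancellations of clocks during the induction.

We argue by downward induction on $J$. Until the end of the proof, fix $J$, write $Q=Q_J$, and assume (4.1) and (4.2) for every $I$ with $J\subsetneq I\subseteq H$. For $J=H$ this assumption is empty. We shall decrease $\epsilon\le\epsilon_0$ finitely many times. Constants do not depend on $x$, $u$ or $v$.

For $J\subsetneq I\subseteq H$, let $A_I$ be the kernel on $\Omega_J$ obtained from $Q$ by keeping only the paths on which the clocks of $I$ are present at the start and do not end during the step.

**Lemma 3.** *If $x\in\Omega_J$ and the events of $I$ are active in $x$, then $\delta_xA_I^n=0$ for $n\ge V(x)-1$, and*
$$\|\delta_xA_I^n\|_W\le CW(x),\qquad\sum_{n\ge0}|\delta_xA_I^n|(W\mathbf 1_{D_I(v)})\le C\min(v,V(x))\,W(x).$$

*Proof:* Let $c=\min\{c_e:e\in I\setminus J\}$, so that $c\le V(x)-1$. The measure vanishes for $n\ge c$. Let $x^I$ be $x$ with the clocks of $I$ frozen. For $n<c$, $\delta_xA_I^n$ is the image of $\delta_{x^I}Q_I^n$ under the map that restores the readings $c_e-n$, $e\in I\setminus J$. This is the essential use of unit speeds: the restored readings do not depend on the path.

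The map is injective and preserves $W$, so (4.1) for $I$ gives the first bound. Summing it gives the second bound with the factor $V(x)$. For $n<c-v$, the map also preserves membership in $D_I(v)$, and (4.2) for $I$ applies. At most $v+1$ values of $n$ remain. □

Let $M\ge1$ be a constant to be chosen. Call a heavy clock *long* if its reading is finite and exceeds $M$. Let $\Gamma\subseteq\Omega_J$ be the set of states with no long clock.

For $x\in\Omega_J\setminus\Gamma$, let $e$ be the long clock of lowest index and put $I=J\cup\{e\}$. We follow this clock through the step in which it ends:
$$F_n(x,\cdot)=\delta_xA_I^{n-1}(Q-A_I),\qquad\bar F(x,\cdot)=\sum_{n\ge1}|F_n(x,\cdot)|.$$
Then $F_n(x,\cdot)=0$ for $n\ge V(x)$, and
$$\delta_xQ^n=\delta_xA_I^n+\sum_{j=1}^nF_j(x,\cdot)\,Q^{n-j}.\tag{4.3}$$

**Lemma 4.** *One can choose $M$, $\epsilon$, a constant $C_1$ and a function $\varphi:\Omega_J\to[1,C_1]$ such that, for $\|u\|\le\epsilon$ and $g\in\{W,U\}$,*
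$$\bar F(\varphi g)\le\tfrac12\varphi g\quad\text{on }\Omega_J\setminus\Gamma.$$

*Proof:* The constants in this proof do not depend on $M$. The kernel $Q-A_I$ vanishes at those states outside $D_I(1)$ in which $e$ is active. So (2.2) and Lemma 3 give a constant $B\ge1$ with
$$\bar FW(x)\le BW(x).\tag{4.4}$$

For $a\in H\setminus J$, let $O_{n,a}$ be the set of $y\in\Omega_J$ in which clock $a$ is long. If $a\ne e$ and $a$ is active in $x$, remove from this set the states with $c_a(y)=c_a(x)-n$. Put $O_n=\bigcup_aO_{n,a}$, and let $\ell(y)$ be the number of long clocks in $y$. Then
$$\ell(y)\le\ell(x)-1\quad\text{for }y\notin O_n,\qquad V(y)\le V(x)+\sum_ac_a(y)\mathbf 1_{O_{n,a}}(y)\quad\text{for all }y.\tag{4.5}$$

We claim that, for every nondecreasing $\psi\ge0$,
$$\sum_n|F_n(x,\cdot)|\big(W\psi(c_a)\mathbf 1_{O_{n,a}}\big)\le CW(x)\int_{v>M}\psi(v)\min(v,V(x))\,\rho_u(dv).\tag{4.6}$$

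On a path that contributes to $F_n$ and ends in $O_{n,a}$, the final clock of $a$ was set in a unique step $m\le n$. Suppose first that $m<n$. Then $a\ne e$. With $I'=I\cup\{a\}$, these paths contribute the restriction to $O_{n,a}$ of
$$\int\delta_xA_I^{m-1}(dy)\;E_y\Big[L_1(u)\,\mathbf 1_{\mathcal E}\;\delta_{X_1}A_{I'}^{\,n-m-1}\big(A_{J\cup\{a\}}-A_{I'}\big)\Big].\tag{4.7}$$
Here $\mathcal E$ is the event that the clocks of $I$ survive the step and that $a$ finishes the step with a newly set clock. As in (4.4), Lemma 3 for $I'$ gives
$$\sum_{j\ge0}\big\|\delta_{X_1}A_{I'}^{\,j}(A_{J\cup\{a\}}-A_{I'})\big\|_W\le CW(X_1)\quad\text{on }\mathcal E.$$

Let $G$ be the largest value drawn in the step that starts from $y$. The final reading of $a$ exceeds $M\ge1$ and is at most $G-(n-m)$. Hence $G>M$ and $G>n-m+1$. Also, clock $e$ ends within $n-m+1$ time units of the visit to $y$. So the inner measure in (4.7) vanishes unless $y\in D_I(n-m+1)$, and this set is contained in $D_I(G)$.

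We may therefore insert the indicator of $\{G>M,\ y\in D_I(G)\}$ and bound $\psi(c_a)$ by $\psi(G)$. The same is true for $m=n$, where no kernel follows step $m$. Summing first over $n\ge m$ bounds the left side of (4.6) by
$$C\sum_{m\ge1}\int|\delta_xA_I^{m-1}|(dy)\;E_y\big[|L_1(u)|\,W(X_1)\,\psi(G);\ G>M,\ y\in D_I(G)\big].$$
By A3 (ii) and (2.1), this is at most
$$C\int_{v>M}\psi(v)\sum_{m\ge1}|\delta_xA_I^{m-1}|(W\mathbf 1_{D_I(v)})\,\rho_u(dv).$$
Lemma 3 now yields (4.6).

Put $\eta=\int_{v>M}v\,\rho_0(dv)+\epsilon$. Apply (4.6) with $\psi\equiv1$ and with $\psi(v)=v$, and use (4.5). For $g\in\{W,U\}$ this gives
$$\sum_n|F_n(x,\cdot)|(g\mathbf 1_{O_n})\le C\eta\,g(x).$$
Take $\varphi=(4B)^\ell$ and $C_1=(4B)^d$. By (4.4) and (4.5),
$$\bar F(\varphi g)(x)\le B(4B)^{\ell(x)-1}g(x)+C_1C\eta\,g(x).$$
Choose $M$ large and $\epsilon$ small, so that $C_1C\eta\le1/4$. □

From now on $M$ is fixed. When $J=H$, we have $\Gamma=\Omega_J$ and take $\varphi\equiv1$.

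**Lemma 5.** *Let $R$ be $\Omega_J$ or a class contained in it, and let $g\in\{W,U\}$. Suppose that $h\ge0$ is measurable, that $h/g$ is bounded on $R$, and that*
$$h\le\beta g\ \text{ on }R\cap\Gamma,\qquad h\le\beta g+\bar Fh\ \text{ on }R\setminus\Gamma.$$
*Then $h\le2C_1\beta g$ on $R$.*

*Proof:* The measure $F_n(x,\cdot)$ is absolutely continuous with respect to $P^n(x,\cdot)$. Hence $\bar F(x,\cdot)$ is carried by $R$ when $x\in R$. By Lemma 4, $\sigma=\sup_Rh/(\varphi g)$ satisfies $\sigma\le\beta+\sigma/2$. □

*Proof of Proposition 3:* We work with a finite horizon $N$, so that the suprema below are finite by (2.2). No constant will depend on $N$.

*Step 1: the classes.* Let $R\subseteq\Omega_J$ be a class and fix $x_*\in R$. For $x\in R$, the measure $Q(x,\cdot)$ is carried by $R$ and has total mass one. Define
$$[\nu]=\sum_{n=0}^N\|\nu Q^n\|_W,\qquad h(x)=[\delta_x-\delta_{x_*}].$$
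Let $\mathcal N_u$ consist of $\delta_{x_*}Q-\delta_{x_*}$ and of the measures $(\delta_x-\delta_{x_*})/W(x)$ for $x\in R\cap\Gamma$. This family is bounded in $\|\cdot\|_U$. Put $a=\sup\{[\nu]:\nu\in\mathcal N_u\}$. Telescoping gives
$$\|\delta_{x_*}Q^n\|_W\le W(x_*)+a\quad(n\le N),\qquad\sum_{n=j}^N\|\delta_{x_*}(Q^{n-j}-Q^n)\|_W\le ja.\tag{4.8}$$

For $x\in R\setminus\Gamma$, let $f_j=F_j(x,R)$. Taking total masses in (4.3) for large $n$ shows that $\sum_jf_j=1$. Also $\sum_jj|f_j|\le V(x)\bar FW(x)\le CU(x)$. We can thus rewrite (4.3) as
$$\begin{aligned}(\delta_x-\delta_{x_*})Q^n={}&\delta_xA_I^n+\sum_{j\le n}\int F_j(x,dy)\,(\delta_y-\delta_{x_*})Q^{n-j}\\&+\sum_{j\le n}f_j\,\delta_{x_*}(Q^{n-j}-Q^n)-\sum_{j>n}f_j\,\delta_{x_*}Q^n.\end{aligned}$$
Take norms and sum over $n\le N$. Lemma 3 and (4.8) give $h\le C(1+a)U+\bar Fh$ on $R\setminus\Gamma$. On $R\cap\Gamma$ we have $h\le aU$. By Lemma 5, $h\le C_2(1+a)U$ on $R$, for some constant $C_2$. Consequently,
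$$[\nu]\le C_2(1+a)\|\nu\|_U\tag{4.9}$$
for every complex measure $\nu$ on $R$ of total mass zero.

By Proposition 2 (ii), there is an $n_0$ such that $\|\nu P^{n_0}\|_U\le1/(4C_2)$ for all $\nu\in\mathcal N_0$. By (2.2), after decreasing $\epsilon$, we have $\|\nu Q^{n_0}\|_U\le1/(2C_2)$ for all $\nu\in\mathcal N_u$. Applying (4.9) to $\nu Q^{n_0}$ yields
$$[\nu]\le\sum_{n<n_0}\|\nu Q^n\|_W+[\nu Q^{n_0}]\le C+\tfrac12(1+a),\qquad\nu\in\mathcal N_u.$$
Hence $a\le2C+1$. Together with (4.8), this proves (4.1) on $R\cap\Gamma$.

*Step 2: all states.* On $\Omega_J$, define
$$h_1(x)=\max_{n\le N}\|\delta_xQ^n\|_W,\qquad h_2(x)=\frac1v\sum_{n\le N}|\delta_xQ^n|(W\mathbf 1_{D_J(v)}).$$
A state of $D_J(v)$ in which $e$ is active belongs to $D_I(v)$. So (4.3) and Lemma 3 show that both functions satisfy
$$h_i\le CW+\bar Fh_i\quad\text{on }\Omega_J\setminus\Gamma.\tag{4.10}$$
By Step 1 and Lemma 5, $h_1\le CW$ on each class in $\Omega_J$. Frozen clocks are a.s. never cancelled when the system starts in a class, so $h_2=0$ on the classes.

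Let $\sigma_i=\sup_{\Omega_J}h_i/W$. By (4.10) and Lemma 5,
$$\sigma_i\le C_3\Big(1+\sup_\Gamma h_i/W\Big)$$
for some constant $C_3$. By Proposition 2 (i) and (2.2), we can choose $n_1$, and then decrease $\epsilon$, so that
$$|\delta_xQ^{n_1}|(W\mathbf 1_T)\le\frac{W(x)}{2C_3},\qquad x\in\Gamma.$$
For such $x$, separating the classes from $T$ gives
$$h_i(x)\le CW(x)+|\delta_xQ^{n_1}|(h_i)\le CW(x)+\frac{\sigma_i}{2C_3}W(x).$$
Therefore $\sigma_i\le C+\sigma_i/2$. Letting $N\to\infty$ proves (4.1) and (4.2) for $J$. There are finitely many sets $J$, so the induction is complete. □

We can now state the main result.

**Theorem 1.** *For the model of Section 2, assume A1–A3. There exist $\epsilon>0$ and $C<\infty$ such that the following hold for every $x\in\Omega$ and $u\in\mathbb B$.*

*(i) For all $t\ge0$ and $j\ge0$,*
$$\|P_u^{t,j}(x,\cdot)\|_W\le CW(x)\,(\|u\|/\epsilon)^j.$$

*(ii) For each $j$, $P_u^{t,j}(x,\cdot)$ converges in $\|\cdot\|_W$ as $t\to\infty$. The limit $\pi_u^j(x,\cdot)$ is a homogeneous polynomial of degree $j$ in $u$ and satisfies the bound in (i).*

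*(iii) If $\|u\|<\epsilon$, then $P_u^t(x,\cdot)$ converges in $\|\cdot\|_W$ to*
$$\pi_u(x,\cdot)=\sum_{j\ge0}\pi_u^j(x,\cdot).$$

*Thus $u\mapsto\pi_u(x,\cdot)$ is analytic on the ball $\|u\|<\epsilon$. In particular, all of this holds with $W\equiv w\equiv1$ for every finite-state GSMP with unit speeds, densities and finite means.*

*Proof:* Proposition 3 with $J=\emptyset$, followed by a fractional step, gives $\|P_u^t(x,\cdot)\|_W\le CW(x)$ for $\|u\|\le\epsilon$ and all $t$. By (2.3), $P^t_{\zeta u}=\sum_j\zeta^jP_u^{t,j}$ for complex $\zeta$ with $\|\zeta u\|\le\epsilon$. Cauchy's estimate gives (i).

Suppose that $u$ is real and bounded. For small real $\zeta$, the measures $(1+\zeta u)K_i$ are probabilities that satisfy A1–A3. Indeed, (i) shows that A3 (iii) persists with $\gamma_0+O(|\zeta|)$ in place of $\gamma_0$. Proposition 1, applied to this perturbed system, shows that $P^t_{\zeta u}(x,\cdot)$ converges in $\|\cdot\|_W$.

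We now use Vitali's theorem (Arendt and Nikolski 2000). It states that a uniformly bounded sequence of Banach-valued holomorphic functions on a disc converges locally uniformly if it converges on a set with an accumulation point in the disc. Hence each coefficient $P_u^{t,j}(x,\cdot)$ converges.

By polarization, the associated symmetric $j$-linear maps are bounded uniformly in $t$ and converge at bounded real arguments. The complex span of the bounded real elements is dense in $\mathbb B$, so these maps converge everywhere. This proves (ii). Part (iii) follows from (i) and (ii) by dominated convergence. □

Summing (i) over $j\ge1$ gives a bound on the effect of input error.

**Corollary 1.** *Under A1–A3, if $\|u\|\le\epsilon/2$, then*
$$\sup_{t\ge0}\|P_u^t(x,\cdot)-P^t(x,\cdot)\|_W\le\frac{2C}{\epsilon}\,W(x)\,\|u\|.$$

Now let the inputs be $k(\theta,z)K_i(dz)$, with $k(\theta_0,\cdot)\equiv1$, and put $u(\theta)=k(\theta,\cdot)-1$. The chain rule and Theorem 1 (ii) with $j=1$ give the following.

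**Corollary 2.** *Assume A1–A3, and suppose that $u(\cdot)$ is differentiable in $\mathbb B$ at $\theta_0$, with derivative $k'$. Then $\pi_{u(\theta)}(x,\cdot)$ is differentiable in $\|\cdot\|_W$ at $\theta_0$. For $|f|\le W$,*
$$\frac{d}{d\theta}\,\pi_{u(\theta)}(x,f)\Big|_{\theta=\theta_0}=\lim_{t\to\infty}E_x\Big[f(X_t)\sum_{i\le N_t}k'(Z_i)\Big].\tag{4.11}$$
*If $u(\cdot)$ is $n$ times continuously differentiable, or analytic, near $\theta_0$, then so is $\theta\mapsto\pi_{u(\theta)}(x,\cdot)$.*

**Remark 3.** The hypothesis on $u(\cdot)$ holds if $k(\cdot,z)$ is continuously differentiable and $w(z)(1+|z|)\sup_\theta|\partial_\theta k(\theta,z)|$ is $K$-integrable, the supremum being over a neighborhood of $\theta_0$.

**Remark 4.** Suppose that $f$ is bounded and $\int(k')^2dK<\infty$. The sum in (4.11) is a stopped martingale with second moment at most $CE_x[N_t]\le C(1+t)$. The average of $n$ independent copies of the variable in (4.11) is therefore a mean-square consistent gradient estimator when $t\to\infty$ and $t/n\to0$. No regeneration times have to be identified. We do not claim the square-root convergence rate that the regenerative estimator has under exponential moments.

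## 5. Examples

**Example 1 (finite state space).** Take any finite-state GSMP with unit speeds, densities and finite means, such as a closed network of FIFO queues, a production line with finite buffers, or a repairable system. Suppose that some clocks are set independently from the Pareto density $\theta(1+v)^{-\theta-1}$, and that $\theta_0>1$. Each such clock contributes the factor $(\theta/\theta_0)(1+v)^{\theta_0-\theta}$ to $k(\theta,z)$, so $u(\theta)$ is holomorphic in $\mathbb B$ on $\operatorname{Re}\theta>1$. The limiting law is therefore analytic in total variation on all of $\theta>1$, which is exactly the range where the mean is finite.

One may add light clocks with state-dependent speeds. Let $w(z)$ be the exponential of $\beta$ times the largest light value in $z$, and assume A2 for some $\beta>0$. Let $W(x)$ be the exponential of $\beta$ times the largest light reading. Conditions A3 (i) and (ii) are clear. Moreover,
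$$W(X_t)\le e^{-\beta r_0t}W(x)+1+\sum_{i\le N_t}w(Z_i),$$
and the sum has expectation at most $C(1+t)$. This gives A3 (iii).

**Example 2 (an infinite buffer).** Let a finite-state, unit-speed GSMP with densities and finite means act as the environment of a queue. A finite collection of Pareto on/off sources is one choice. All of its events are heavy. A light clock is exponential with rate one. When it fires, the queue length $q$ increases by one with a probability that depends on the environment and is at most $\bar a<1/2$. Otherwise $q$ becomes $(q-1)^+$.

Choose $y>1$ and $\beta\in(0,1)$ with $\bar ay+(1-\bar a)/y=1-\beta$. Put $W=y^qe^{\beta c}$, where $c$ is the light reading. Take $w=ye^{\beta v}$ for the light innovations and $w=1$ for the others.

The process $e^{\beta t}W(X_t)$ is constant between firings of the light clock. It does not increase in mean at a firing with $q\ge1$. At a firing with $q=0$, the mean increase of $W$ is at most $y/(1-\beta)$. Hence
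$$P^tW\le e^{-\beta t}W+\frac{y(1+t)}{1-\beta},$$
and A1–A3 hold. Every steady-state moment of the queue length is analytic in the inputs, in the sense of Theorem 1.

**Example 3 (the drift condition and absolute continuity).** Let one clock generate a renewal process with the Pareto density of index $5/4$. Its stationary age $A$ satisfies $P[A>t]=(1+t)^{-1/4}$. A second clock generates a Poisson process of rate one.

First let each Poisson event move an integer counter by $\pm1$ with probabilities $\frac12\pm\theta$, and let each renewal reset the counter to zero. This system is regenerative with finite mean cycle length for every $\theta$. Let $\alpha(\theta)$ be the steady-state mean of the sign of the counter, so that $\alpha(0)=0$. At age $t$ the counter has mean $2\theta t$ and variance $t$. For $\theta>0$ its expected sign is nonnegative, and by Chebyshev's inequality it is at least $1/2$ when $t\ge\theta^{-2}$. So
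$$\alpha(\theta)\ge\tfrac12(1+\theta^{-2})^{-1/4},$$
and $\alpha$ is not differentiable at zero. Thus A3 cannot be replaced by positive recurrence.

Next replace the counter by a flag, which each Poisson event raises with probability $\theta\ge0$ and each renewal lowers. The state space is now finite and the inputs are Lipschitz in $\theta$ in weighted total variation. However, they are not absolutely continuous with respect to the inputs at $\theta=0$. The steady-state probability of a raised flag is
$$1-E[e^{-\theta A}]\ge(1-e^{-1})(1+1/\theta)^{-1/4}.$$
Thus Corollary 1 fails without absolute continuity.

**Example 4 (a heavy clock with variable speed).** Clocks 1 and 2 are always active, and each is reset from its own distribution when it fires. Clock 1 has unit speed. At the events of a Poisson process of rate one, the speed of clock 2 is redrawn: it becomes 3 with probability $\theta$, and 1 otherwise. The physical state records this speed and which of clocks 1 and 2 fired last. Let $\alpha(\theta)$ be the steady-state probability that clock 2 fired last and $c_2<2c_1$.

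*There are clock distributions with densities and finite means for which $\alpha$ is not twice continuously differentiable on $[1/4,3/4]$.*

To prove this, measure the age of each clock in its own units. By the renewal theorem, the limiting age and reading of clock $i$ are $\eta_iY_i$ and $(1-\eta_i)Y_i$. Here $Y_i$ has the length-biased clock distribution and $\eta_i$ is uniform on $(0,1)$. These four variables and the speed process are independent. Let $B_\theta(t)$ be the integral of the stationary speed over the last $t$ time units. Then
$$\alpha(\theta)=P\big[\eta_2Y_2<B_\theta(\eta_1Y_1),\ (1-\eta_2)Y_2<2(1-\eta_1)Y_1\big].$$

For $i,j\ge1$, let $\alpha_{ij}$ be this function when $Y_1$ and $Y_2$ are uniform on $[i,i+1]$ and $[j,j+1]$. Every mixture of these uniform laws is the length-biased version of a law with a density and a finite mean. So $\sum_{i,j}a_ib_j\alpha_{ij}$ is a possible $\alpha$ for all probability vectors $a$ and $b$.

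Suppose that all these functions lie in $C^2[1/4,3/4]$. The formula then defines a bilinear map from $\ell^1\times\ell^1$ into that space. It is continuous for the supremum norm, so the closed graph theorem and the uniform boundedness principle make it bounded into $C^2$. The functions $\alpha_{i,2i}$ are then bounded in $C^2$, and any pointwise limit of them is differentiable. But $B_\theta(t)/t\to1+2\theta$ a.s., so
$$\lim_{i\to\infty}\alpha_{i,2i}(\theta)=P\big[\eta_1<\eta_2<(\tfrac12+\theta)\eta_1\big]=\Big(\frac12-\frac1{1+2\theta}\Big)^+.$$
This limit has a corner at $\theta=1/2$, a contradiction.

Analyticity under finite means therefore fails when heavy clocks have state-dependent speeds. We leave open whether one derivative always exists for finite-state systems of that kind.
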